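\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\mac}{\mu_{\mathrm{ac}}}
\newcommand{\msc}{\mu_{\mathrm{sc}}}
\newcommand{\mpp}{\mu_{\mathrm{pp}}}
\newcommand{\mfree}{\mu_{\mathrm{free}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Krylov Break Times \\ beyond the Lieb--Robinson Light Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

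\begin{document}

\maketitle

\begin{abstract}
An $m$-step Lanczos truncation reproduces a return amplitude within a tolerance $\epsilon$ up to a break time $t_\ast(m;\epsilon)$. Fix the tolerance and a nonterminating Jacobi chain whose hoppings $b_j$ are bounded above and away from zero. Matsuura, Kawamura, Salfi, and Iso proved that
\[
 t_\ast(m;\epsilon)\ge\tau_m[1-o(1)],\qquad \tau_m=\sum_{j<m}\frac1{b_j}.
\]
We show, under the same assumptions, that this bound is never sharp. For every such chain $\liminf_m t_\ast/\tau_m>1$. If the spectral measure has no singular continuous part, then
\[
 t_\ast(m;\epsilon)/\tau_m\longrightarrow\infty,
\]
a conclusion those authors obtained for the free chain. No decay, periodicity, or ergodicity of the coefficients is needed. The proof combines an energy-resolved light cone with a rigidity property of Ritz values that excludes coherent echoes. Examples show that, without further assumptions, the lower limit can be arbitrarily close to one and the divergence can be arbitrarily slow along a subsequence. For the semicircle measure multiplied by a positive weight of H\"older class $C^s$ in the angle variable, with $s>0$ not an integer, we prove $t_\ast\ge c\,m^{1+s}$ and show that the exponent is optimal for this class.
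\end{abstract}

\section{Introduction}\label{sec:intro}

The Lanczos recursion turns a Hamiltonian $H$ and a probe state $|v_0\rangle$ into a nearest-neighbor chain with Jacobi matrix $J$. A computation keeps only the first $m$ sites, described by the principal block $J_m$. It therefore replaces the first of the two amplitudes
\begin{equation}
 A(t)=\langle v_0|\e^{-\ii Ht}|v_0\rangle=\langle0|\e^{-\ii Jt}|0\rangle,
 \qquad A_m(t)=\langle0|\e^{-\ii J_mt}|0\rangle
\end{equation}
by the second. We study how long the two stay close, using the notion introduced in~\cite{MKSI}.

\begin{definition}[Break time]
For $\epsilon>0$, the break time $t_\ast(m;\epsilon)\in[0,\infty]$ is the infimum of the times $t\ge0$ at which $|A(t)-A_m(t)|>\epsilon$.
\end{definition}

We take $m\to\infty$ with the chain and the tolerance fixed. The chain is nonterminating, its diagonal entries $\alpha_j$ are arbitrary real numbers, and its hoppings satisfy
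\begin{equation}\label{eq:profile}
 0<b\le b_j\le B<\infty .
\end{equation}
The main result of~\cite{MKSI} is $\liminf_m t_\ast/\tau_m\ge1$, where $\tau_m=\sum_{j<m}1/b_j$. It rests on causality: a signal needs a time of about $\tau_m$ to reach the cut and return.

Our main result, Theorem~\ref{thm:main}, controls the error after that time. Let $\msc$ be the singular continuous part of the spectral measure of the probe. For every $a\ge1$,
\begin{equation}\label{eq:main}
 \limsup_{m\to\infty}\ \max_{0\le t\le a\tau_m}|A(t)-A_m(t)|
 \le 2\sup_{x\in\R}\msc\Big(\big[x,\,x+4B\sqrt{a^2-1}\,\big]\Big).
\end{equation}
The right-hand side tends to zero as $a\downarrow1$, and it vanishes for all $a$ if $\msc=0$. Hence
\begin{equation}\label{eq:two}
 \liminf_{m\to\infty}\frac{t_\ast(m;\epsilon)}{\tau_m}>1\quad\text{always},
 \qquad
 \lim_{m\to\infty}\frac{t_\ast(m;\epsilon)}{\tau_m}=\infty\quad\text{if }\msc=0 .
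\end{equation}

Two mechanisms lead to~\eqref{eq:main}. First, only energies in a single short interval can travel at nearly the Lieb--Robinson speed. Second, the returning waves dephase. A visible echo from the absolutely continuous spectrum would require the eigenvalues of $J_m$, the Ritz values, to have nearly the same spacing on a set of energies of substantial measure. We show that no chain satisfying~\eqref{eq:profile} has this property.

Both statements in~\eqref{eq:two} are optimal in their generality. The constant $1$ cannot be replaced by a larger universal constant, and the divergence has no universal rate. A rate does follow from smoothness. If the spectral measure is the semicircle measure times a positive $C^s$ weight, with $s>0$ not an integer, then $t_\ast\ge c\,m^{1+s}$, and no larger exponent holds for the whole class.

\paragraph{Relation to previous work.}
Validity windows linear in $m$ are familiar for Krylov approximations of the exponential~\cite{HL} and for chain discretizations of quantum baths~\cite{WCP,dVSW}. Ruffinelli et al.~\cite{RFWL} described the truncation error as an echo from the cut. Martinez-Azcona et al.~\cite{MA} recently derived further speed limits on the Krylov chain, which bound the amplitude at a site before the wave arrives.

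The closest work is~\cite{MKSI}. Its first version asserted that $t_\ast\simeq\tau_m$ at fixed tolerance for the free chain and for certain trace-class perturbations of it. The revision of December 2026 corrects this. It shows that the first echo in the free chain has height of order $m^{-1/3}$, that the bound is sharp there for tolerances of that size, and that $t_\ast/\tau_m\to\infty$ there at fixed tolerance. It also discusses localization as a source of longer windows. The observation that dispersion can postpone the break time is thus due to those authors. What we add is a proof for arbitrary chains without singular continuous spectrum, a strict improvement for all remaining chains, and the sharp H\"older exponent.

Our main external input is the universality theorem of Eichinger, Luki\'c, and Simanek~\cite{ELS}. It says that Ritz values are locally equally spaced near almost every point of the absolutely continuous spectrum. We need the complementary fact that the spacing must vary from point to point. Our proof of it is a quantitative use of boundary uniqueness for Herglotz functions, a principle that is standard in spectral theory~\cite{Remling}. The energy-resolved cone is related in spirit to the Deift--Simon lower bound on the density of states~\cite{DS}, and our treatment of eigenvalues to the absence of ballistic motion for point spectrum~\cite{SimonBallistic}. The H\"older estimate uses the classical methods of Bernstein--Szeg\H{o} and van der Corput, and the singular example is a Riesz product.

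Section~\ref{sec:jacobi} sets up the spectral description. Section~\ref{sec:cone} gives the energy-resolved cone, and Section~\ref{sec:error} derives the break-time bound. Section~\ref{sec:rates} treats rates and optimality, Section~\ref{sec:implications} gives the consequences for simulation, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Jacobi chain and spectral measure}\label{sec:jacobi}

This section collects the standard facts we use; see~\cite{Akhiezer,Szego,SimonBook}. The operator
\begin{equation}
 J|n\rangle=b_{n-1}|n-1\rangle+\alpha_n|n\rangle+b_n|n+1\rangle,\qquad n\ge0,\quad b_{-1}=0,
\end{equation}
is a bounded perturbation of its diagonal part and is self-adjoint. The block $J_m$ acts on the sites $0,\dots,m-1$. By~\eqref{eq:profile}, $m/B\le\tau_m\le m/b$.

Let $\mu=\mac+\msc+\mpp$ and $\mu_m$ be the spectral measures of $|0\rangle$ for $J$ and $J_m$. For a bounded function $h$ of the energy, put
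\begin{equation}
 \Err_m(h,t)=\int h(E)\,\e^{-\ii tE}\,\dd(\mu-\mu_m)(E),
\end{equation}
so that $\Err_m(1,t)=A(t)-A_m(t)$.

Let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $\mu$. They obey $zp_n=b_{n-1}p_{n-1}+\alpha_np_n+b_np_{n+1}$. The kernel $K_m(z,w)=\sum_{j<m}p_j(z)\overline{p_j(w)}$ satisfies the Christoffel--Darboux identity
\begin{equation}\label{eq:CD}
 (z-\bar w)K_m(z,w)=b_{m-1}\big(p_m(z)\overline{p_{m-1}(w)}-p_{m-1}(z)\overline{p_m(w)}\big).
\end{equation}
The measure $\mu_m$ is the Gauss quadrature rule of $\mu$. Its atoms, which we call nodes, are the zeros $\xi$ of $p_m$, and their weights are $1/K_m(\xi,\xi)$. It is the only positive measure with at most $m$ atoms that agrees with $\mu$ on polynomials of degree at most $2m-1$, and $J_m$ depends continuously on the corresponding moments. The moment problem is determinate by Carleman's criterion, so $\mu_m\to\mu$ weakly.

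Finally, for nonreal $z$ the values $G(z)=\langle0|(J-z)^{-1}|0\rangle$ and $G_m(z)=\langle0|(J_m-z)^{-1}|0\rangle$ lie in the same closed Weyl disk. The formula for its diameter~\cite[Ch.~1]{Akhiezer} gives
\begin{equation}\label{eq:weyl}
 |G(z)-G_m(z)|\le\frac1{|\im z|\,K_m(z,z)} .
\end{equation}

\section{Energy-resolved light cone}\label{sec:cone}

The transport time $\tau_m$ assigns the same speed to all energies. We refine it by giving site $j\ge1$ the crossing time
\begin{equation}
 \sigma_j(E)=\frac{\sqrt{2b_{j-1}^2+2b_j^2+(E-\alpha_j)^2}}{2b_{j-1}b_j}.
\end{equation}
Since $2b_{j-1}^2+2b_j^2\ge(b_{j-1}+b_j)^2$, we have
\begin{equation}\label{eq:sigma}
 \sigma_j(E)\ge d_j\sqrt{1+\frac{(E-\alpha_j)^2}{4B^2}},\qquad
 d_j=\frac12\Big(\frac1{b_{j-1}}+\frac1{b_j}\Big),\qquad
 \sum_{j=1}^{m-2}d_j=\tau_m+O(1).
\end{equation}

\begin{theorem}[Energy-resolved round-trip bound]\label{thm:cone}
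For $m\ge3$ and $z=E+\ii\eta$ with $\eta\ne0$,
\begin{equation}\label{eq:cone}
 |G(z)-G_m(z)|\le\frac2{|\eta|}\prod_{j=1}^{m-2}\big(1+2|\eta|\sigma_j(E)\big)^{-1/2}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:cone}, compares the current through a site with the weight on that site and its two neighbors. For small $\eta$ the product behaves like $\exp(-|\eta|\sum_j\sigma_j(E))$, so the sum plays the role of a round-trip time at energy $E$. Two well-separated energies cannot both be close to $\alpha_j$. At each site one of them is therefore delayed, and this confines the fast energies to one interval.

\begin{proposition}[Window of fast energies]\label{prop:window}
Let $0<a<a'$ with $a'\ge1$. There are closed intervals $I_m$ of length $4B\sqrt{a'^2-1}$, empty if $a'=1$, with the following property. For each $\varphi\in C_c^\infty(\R)$ there is a constant $C$ such that
\begin{equation}
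 \max_{0\le t\le a\tau_m}|\Err_m(\varphi,t)|\le C/m
 \qquad\text{whenever } I_m\cap\supp\varphi=\emptyset .
\end{equation}
\end{proposition}

\noindent This is also proved in Appendix~\ref{app:cone}.

\section{Control of the return-amplitude error inside the cone}\label{sec:error}

We now consider energies that have had time to return. On the time scale $m$, their contribution to the error is bounded by the singular continuous spectrum alone.

\begin{theorem}[Absence of echoes]\label{thm:echo}
Let $h\colon\R\to[0,1]$ be uniformly continuous. Suppose that $t_m/m\to T\in(0,\infty)$ along some sequence of dimensions $m\to\infty$. Along that sequence,
\begin{equation}
 \limsup|\Err_m(h,t_m)|\le2\int h\,\dd\msc .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:echo}, and its idea is as follows. An eigenvalue of $J$ is reproduced by $J_m$ with error $o(1/m)$, so its phase is still correct at time $t_m$. Near a typical point $x$ of the absolutely continuous spectrum, the nodes form an approximate lattice with some spacing $1/(m\omega_m(x))$. Their contributions cancel unless $T/\omega_m(x)$ is close to $2\pi\Z$. Just above such a point, $m^{-1}\mathrm{Tr}(J_m-z)^{-1}$ is close to $\ii\pi\omega_m(x)$. If $\omega_m$ were close to a constant $c>0$ on a set of substantial measure, analyticity would keep this function close to $\ii\pi c$ far from the real axis. That is impossible, because its modulus is at most $1/\im z$.

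To state the main result, define
\begin{equation}
 \Gamma(\ell)=\sup_{x\in\R}\msc([x,x+\ell]),\qquad
 \ell_\epsilon=\sup\{\ell\ge0\colon 2\Gamma(\ell)<\epsilon\}.
\end{equation}
The distribution function of $\msc$ is uniformly continuous. Hence $\Gamma$ is continuous, $\Gamma(0)=0$, and $\ell_\epsilon\in(0,\infty]$.

\begin{theorem}[Break-time lower bound]\label{thm:main}
Let $J$ be a nonterminating Jacobi chain satisfying~\eqref{eq:profile}. Then~\eqref{eq:main} holds for every $a\ge1$. Consequently, for every fixed $\epsilon>0$,
\begin{equation}\label{eq:lower}
 \liminf_{m\to\infty}\frac{t_\ast(m;\epsilon)}{\tau_m}\ge\sqrt{1+\Big(\frac{\ell_\epsilon}{4B}\Big)^2}>1 .
\end{equation}
If $2\msc(\R)<\epsilon$, and in particular if $\msc=0$, then $t_\ast(m;\epsilon)/\tau_m\to\infty$.
\end{theorem}

\begin{proof}
Choose dimensions $m\to\infty$ and times $t_m\le a\tau_m$ along which $|\Err_m(1,t_m)|$ tends to the left-hand side of~\eqref{eq:main}. Call this limit $\Delta$. After passing to a subsequence, $t_m/m\to T\in[0,a/b]$. Below, $\varphi\in C_c^\infty(\R)$ takes values in $[0,1]$.

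Suppose that $T=0$. Then eventually $t_m\le\tau_m/2$, and Proposition~\ref{prop:window} with parameters $1/2$ and $1$ gives $\Err_m(\varphi,t_m)\to0$. By weak convergence, $\Delta\le2\int(1-\varphi)\,\dd\mu$. Letting $\varphi\uparrow1$ gives $\Delta=0$.

Suppose that $T>0$, and fix $a'>a$. Along a further subsequence, the intervals $I_m$ either converge to a closed interval $I$ of the same length or leave every compact set. In the second case put $I=\emptyset$. If $\varphi$ is supported in $\R\setminus I$, then $\Err_m(\varphi,t_m)\to0$ by Proposition~\ref{prop:window}. Theorem~\ref{thm:echo} with $h=1-\varphi$ gives $\Delta\le2\int(1-\varphi)\,\dd\msc$. Letting $\varphi\uparrow\mathbf 1_{\R\setminus I}$, we get $\Delta\le2\Gamma(4B\sqrt{a'^2-1})$. The limit $a'\downarrow a$ proves~\eqref{eq:main}.

If $4B\sqrt{a^2-1}<\ell_\epsilon$, the right-hand side of~\eqref{eq:main} is less than $\epsilon$, so $t_\ast(m;\epsilon)\ge a\tau_m$ for large $m$. This proves~\eqref{eq:lower}. If $2\msc(\R)<\epsilon$, then $\ell_\epsilon=\infty$.
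\end{proof}

\section{Growth rates and saturation}\label{sec:rates}

Theorem~\ref{thm:main} raises two questions: how fast the ratio $t_\ast/\tau_m$ diverges, and how close to one it can come when singular continuous spectrum is present. We address both by reweighting the free chain $\alpha_j=0$, $b_j=1$. In the variable $E=2\cos\theta$, its spectral measure is
\begin{equation}
 \dd\mfree=\frac2\pi\sin^2\theta\,\dd\theta,\qquad0\le\theta\le\pi .
\end{equation}
By a \emph{weight} we mean a continuous, strictly positive, even, $2\pi$-periodic function $w(\theta)$ with $\int w\,\dd\mfree=1$. By Rakhmanov's theorem~\cite{SimonBook}, the chain with spectral measure $w\mfree$ has $b_j\to1$. It therefore satisfies~\eqref{eq:profile}, and $\tau_m/m\to1$.

\subsection{Smoothness sets the rate}

For noninteger $s>0$, the class $C^s$ consists of the periodic functions whose derivative of order $\lfloor s\rfloor$ is H\"older continuous with exponent $s-\lfloor s\rfloor$.

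\begin{theorem}[H\"older weights]\label{thm:holder}
Let $s>0$ be a noninteger, and let $\mu=w\mfree$ with a weight $w\in C^s$. For every $\epsilon>0$ there is $c=c(w,s,\epsilon)>0$ such that $t_\ast(m;\epsilon)\ge c\,m^{1+s}$ for all large $m$.
\end{theorem}

\begin{proposition}[Early revivals]\label{prop:revival}
For every sequence $g(m)\to\infty$ there is a weight $w$, with $|w-1|\le1/10$, such that the chain with $\mu=w\mfree$ has
\begin{equation}
 t_\ast(m;1/2)\le m\,g(m)\qquad\text{for infinitely many }m .
\end{equation}
If $g(m)=m^s$ with $s>0$ a noninteger, then $w$ can be chosen in $C^s$.
\end{proposition}

Thus the divergence in Theorem~\ref{thm:main} has no universal rate, and the exponent in Theorem~\ref{thm:holder} is optimal. The two results reflect the same scale. A $C^s$ weight keeps most nodes within $O(m^{-1-s})$ of a regular pattern that does not produce echoes. It also leaves enough freedom to move the nodes by that amount onto a lattice that does. The proofs are in Appendices~\ref{app:holder} and~\ref{app:revival}.

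\subsection{Near saturation}

\begin{proposition}[Echoes close to the light cone]\label{prop:singular}
For every $0<r\le1$ there is a chain with $\alpha_j=0$ and $1/2\le b_j\le2$ such that
\begin{equation}
 \sqrt{1+(r/200)^2}\le\liminf_{m\to\infty}\frac{t_\ast(m;r/20)}{\tau_m}\le1+r^2 .
\end{equation}
\end{proposition}

The construction is in Appendix~\ref{app:singular}. The left inequality is an application of~\eqref{eq:lower}, so in these examples Theorem~\ref{thm:main} gives the excess over one up to a constant factor. The right inequality shows that the singular continuous term in~\eqref{eq:main} cannot be dropped.

The upper bound on the hoppings cannot be dropped either. For $\alpha_j=0$ and $b_j=\sqrt{j+1}$, the measure $\mu$ is Gaussian and $\tau_m\sim2\sqrt m$. By the asymptotics of Hermite polynomials~\cite[\S8.22]{Szego}, the nodes $\xi$ in any compact set satisfy $\sqrt{m+1/2}\,\xi\in(m+1)\pi/2+\pi\Z+o(1)$. At $t=2\sqrt{m+1/2}$ we therefore have $|A_m(t)|\to1$ and $A(t)\to0$. Hence $\limsup_m t_\ast/\tau_m\le1$ for every $\epsilon<1$.

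\section{Implications for Krylov simulation}\label{sec:implications}

Fix a tolerance and a chain satisfying~\eqref{eq:profile}. To reproduce $A$ on $[0,T]$, the light-cone rule $\tau_m\ge T$ asks for a number of Lanczos steps proportional to $T$. If $\msc=0$, Theorem~\ref{thm:main} shows that $o(T)$ steps suffice. Under the assumptions of Theorem~\ref{thm:holder}, $O(T^{1/(1+s)})$ steps suffice.

This saving concerns the amplitude and does not extend to the state. If $\mac\ne0$, a fixed fraction of $\e^{-\ii JT}|0\rangle$ lies at sites of order $T$ for all large $T$~\cite{ChenLi}, far outside the retained block.

The gain is also asymptotic. We give no bound on the dimension at which it sets in. For the free chain with $\epsilon=10^{-2}$, the first echo falls below the tolerance only near $m=10^7$~\cite{MKSI}. Our results are therefore compatible with the slopes near one observed in that paper for small systems, and they do not replace its finite-$m$ error certificates.

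\section{Conclusion}\label{sec:conclusion}

For a fixed nonterminating chain with hoppings bounded above and away from zero, the break time at fixed tolerance eventually exceeds the transport time by a factor greater than one. It can remain of order $\tau_m$, even along a subsequence, only if the singular continuous spectrum carries weight at least $\epsilon/2$. For positive H\"older reweightings of the free chain, the worst-case growth is set by the smoothness of the weight. We have not determined which singular continuous measures actually produce echoes on the scale $\tau_m$.

\appendix

\section{Proof of the energy-resolved light cone}\label{app:cone}

\subsection{Proof of Theorem~\ref{thm:cone}}

By conjugation we may assume $\eta>0$. Write $p_j=p_j(z)$, which is nonzero, and $S_j=\sum_{k\le j}|p_k|^2$, with $S_{-1}=0$. Identity~\eqref{eq:CD} gives $b_j\im(p_{j+1}\bar p_j)=\eta S_j$. For $j\ge1$ set
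\[
 u=\frac{b_jp_{j+1}}{p_j},\qquad v=\frac{b_{j-1}p_{j-1}}{p_j},\qquad y=\frac{\eta S_{j-1}}{|p_j|^2}.
\]
Then $\im u\ge y$ and $\im v=-y$, while the recurrence gives $\re u+\re v=E-\alpha_j$. Apply Cauchy--Schwarz to the real parts, and then the inequality of arithmetic and geometric means:
\[
 2+\frac{|u|^2}{b_j^2}+\frac{|v|^2}{b_{j-1}^2}
 \ge\Big(2+\frac{(E-\alpha_j)^2}{b_{j-1}^2+b_j^2}\Big)+y^2\,\frac{b_{j-1}^2+b_j^2}{b_{j-1}^2b_j^2}
 \ge4y\,\sigma_j(E).
\]
Put $R_j=S_j+S_{j-1}$. Multiplying by $|p_j|^2$ gives
\[
 R_{j+1}-R_{j-1}=|p_{j+1}|^2+2|p_j|^2+|p_{j-1}|^2\ge4\eta\sigma_jS_{j-1}\ge2\eta\sigma_jR_{j-1}.
\]
Now multiply the inequalities $R_{j+1}/R_{j-1}\ge1+2\eta\sigma_j$ for $1\le j\le m-2$. Since $R_0,R_1\ge1$ and $R_{m-2}\le R_{m-1}\le2K_m(z,z)$, we obtain
\[
 4K_m(z,z)^2\ge\prod_{j=1}^{m-2}(1+2\eta\sigma_j).
\]
Together with~\eqref{eq:weyl}, this proves~\eqref{eq:cone}. \qed

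\subsection{Proof of Proposition~\ref{prop:window}}

Put $\ell=4B\sqrt{a'^2-1}$ and $\tilde\sigma_j=\min(\sigma_j,2a'd_j)$. We claim that
\[
 \tilde\sigma_j(E)+\tilde\sigma_j(E')\ge2a'd_j\qquad\text{if }|E-E'|\ge\ell .
\]
This is clear if either term equals $2a'd_j$. Otherwise it follows from~\eqref{eq:sigma}, the inequality $|E-\alpha_j|+|E'-\alpha_j|\ge\ell$, and the convexity of $\sqrt{1+x^2}$. Hence the set
\[
 \Big\{E\colon\sum_{j=1}^{m-2}\tilde\sigma_j(E)<a'\sum_{j=1}^{m-2}d_j\Big\}
\]
has diameter at most $\ell$, and it is empty if $a'=1$. Choose $I_m$ to contain it.

Fix $a''\in(a,a')$. Since $\tilde\sigma_j\le2a'/b$, we have $\frac12\log(1+2|\eta|\tilde\sigma_j)\ge|\eta|\tilde\sigma_j(1-2a'|\eta|/b)$. By Theorem~\ref{thm:cone}, there is $\eta_0>0$ such that, for all large $m$,
\begin{equation}\label{eq:slow}
 |G(z)-G_m(z)|\le\frac2{|\eta|}\,\e^{-a''|\eta|\tau_m},\qquad E\notin I_m,\quad0<|\eta|\le\eta_0 .
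\end{equation}

We pass to real time by the Helffer--Sj\"ostrand method. Take a smooth $\chi$ supported in $[-\eta_0,\eta_0]$ and equal to one near zero, and set
\[
 F(z)=\big(\varphi(E)+\ii\eta\varphi'(E)\big)\chi(\eta)\,\e^{-\ii tz}.
\]
Then $|\bar\partial F|\le C|\eta|\e^{t|\eta|}$, with $C$ independent of $t\ge0$. The Cauchy--Pompeiu formula gives
\[
 \Err_m(\varphi,t)=\frac1\pi\iint\bar\partial F(z)\,\big(G(z)-G_m(z)\big)\,\dd E\,\dd\eta .
\]
If $\supp\varphi$ misses $I_m$ and $t\le a\tau_m$, then~\eqref{eq:slow} bounds this by $C'\int_\R\e^{-(a''-a)|\eta|\tau_m}\dd\eta=O(1/m)$. The finitely many small $m$ are absorbed in the constant. \qed

\section{Proof of the absence of echoes}\label{app:echo}

\subsection{Local structure of the nodes}

Let $\Sigma$ be the set of $x\in\R$ at which $G$ has a finite nontangential limit with positive imaginary part $\pi f(x)$. Then $\dd\mac=\mathbf 1_\Sigma f\,\dd x$. For $x\in\Sigma$ define
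\[
 n=n_m(x)=f(x)K_m(x,x),\qquad\omega_m(x)=n_m(x)/m,
\]
and number the nodes of $\mu_m$ so that $\cdots<\xi_{-1}<x\le\xi_0<\xi_1<\cdots$. Let $q_j$ be the polynomials of the second kind, which satisfy $b_j(p_jq_{j+1}-p_{j+1}q_j)=1$.

We use the following results of Eichinger, Luki\'c, and Simanek~\cite[Theorem~1.2, Eqs.~(1.8) and~(1.16)]{ELS}. They hold for every probability measure with infinite support and a determinate moment problem. For each $x\in\Sigma$, as $m\to\infty$,
\begin{gather}
 \frac{K_m(x+z/n,\,x+w/n)}{K_m(x,x)}\to\frac{\sin\pi(z-\bar w)}{\pi(z-\bar w)}
 \quad\text{locally uniformly in }z,w\in\mathbb C,\label{eq:sine}\\
 n(\xi_{j+1}-\xi_j)\to1\quad\text{for each }j\in\Z,\label{eq:clock}\\
 \frac{K_m(x,x)}{\sum_{j<m}(p_j(x)^2+q_j(x)^2)}\to\frac1{1+|G(x+\ii0)|^2}.\label{eq:ratio}
\end{gather}
No uniformity in $x$ will be needed. We draw three consequences.

First, \eqref{eq:sine} and~\eqref{eq:clock} give $0\le n(\xi_0-x)\le1+o(1)$ and, for each fixed $j$,
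\begin{equation}\label{eq:lattice}
 \xi_j=\xi_0+\frac{j+o(1)}n,\qquad\mu_m(\{\xi_j\})=\frac{f(x)}n\,(1+o(1)).
\end{equation}

Second, \eqref{eq:CD} gives $p_m(z)/p_m'(\xi_0)=(z-\xi_0)K_m(z,\xi_0)/K_m(\xi_0,\xi_0)$. By~\eqref{eq:sine}, the function $n\,p_m(\xi_0+\zeta/n)/p_m'(\xi_0)$ therefore converges locally uniformly to $\pi^{-1}\sin\pi\zeta$. Taking logarithmic derivatives, we get
\begin{equation}\label{eq:cot}
 \frac1n\,\frac{p_m'}{p_m}\Big(\xi_0+\frac\zeta n\Big)\to\pi\cot\pi\zeta
 \quad\text{locally uniformly in }\im\zeta>0 .
\end{equation}

Third, the identity $b_j(p_jq_{j+1}-p_{j+1}q_j)=1$ implies $p_j^2+q_j^2+p_{j+1}^2+q_{j+1}^2\ge2/B$ on $\R$. The denominator in~\eqref{eq:ratio} is thus at least $(m-1)/B$. Since also $\int K_m(x,x)\,\dd\mu=m$, we obtain
\begin{equation}\label{eq:tight}
 \liminf_{m\to\infty}\omega_m(x)>0\quad(x\in\Sigma),\qquad\int_\Sigma\omega_m(x)\,\dd x\le1 .
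\end{equation}

\subsection{The node density cannot concentrate at one value}

\begin{lemma}\label{lem:rigid}
For every $c>0$,
\[
 \lim_{\delta\downarrow0}\ \limsup_{m\to\infty}\ \mac\big(\{x\in\Sigma\colon|\omega_m(x)-c|\le\delta c\}\big)=0 .
\]
\end{lemma}

\begin{proof}
Let $0<\delta<1/8$, and denote the set in the statement by $Y_m$. On the upper half-plane consider
\[
 \Phi_m(z)=-\frac{p_m'(z)}{m\,p_m(z)}=\frac1m\mathrm{Tr}(J_m-z)^{-1},\qquad
 W_m=\frac{\Phi_m-\ii\pi c}{\Phi_m+\ii\pi c}.
\]
We have $\im\Phi_m>0$ and $|\Phi_m(z)|\le1/\im z$. Thus $W_m$ is analytic, $|W_m|\le1$, and $|W_m(z)|\ge1/2$ whenever $\im z\ge R\coloneqq3/(\pi c)$.

Choose $y>0$ so that $|\cot\pi\zeta+\ii|\le\delta$ for $\im\zeta\ge yc/2$, and let
\[
 X_m=\{x\in\R\colon|W_m(x+\ii y/m)|\le4\delta\}.
\]
The Poisson inequality for $\log|W_m|$ in the half-plane $\im z>y/m$ gives
\[
 -\log2\le\log|W_m(\ii R+\ii y/m)|\le\log(4\delta)\int_{X_m}\frac{R\,\dd x}{\pi(x^2+R^2)} .
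\]
The last integral is therefore at most $\log2/\log(1/(4\delta))$. The finite measure $\mac$ is absolutely continuous with respect to this Cauchy distribution, which depends on neither $m$ nor $\delta$. Hence $\sup_m\mac(X_m)\to0$ as $\delta\downarrow0$.

It remains to show that $\mac(Y_m\setminus X_m)\to0$ for fixed $\delta$. Fix $x\in\Sigma$ and consider those $m$ for which $x\in Y_m$. Write $x+\ii y/m=\xi_0+\zeta/n$. Then $\zeta=n(x-\xi_0)+\ii y\omega_m(x)$ stays in a compact subset of $\{\im\zeta\ge yc/2\}$. By~\eqref{eq:cot},
\[
 \Phi_m(x+\ii y/m)=-\pi\omega_m(x)\big(\cot\pi\zeta+o(1)\big).
\]
For large $m$, this differs from $\ii\pi c$ by at most $2\pi\delta\,\omega_m(x)+\pi\delta c\le4\pi c\delta$. Since $|\Phi_m+\ii\pi c|\ge\pi c$, it follows that $x\in X_m$. The indicator of $Y_m\setminus X_m$ thus tends to zero pointwise, and dominated convergence completes the proof.
\end{proof}

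\subsection{Eigenvalues}

\begin{lemma}\label{lem:atom}
If $\mu(\{E_0\})>0$, there are intervals $U_m$, centered at $E_0$ and of length $o(1/m)$, such that $\mu_m(U_m)\to\mu(\{E_0\})$.
\end{lemma}

\begin{proof}
Let $\psi$ be a normalized eigenvector, so that $|\psi_0|^2=\mu(\{E_0\})$. Put $\chi_j=\min\{1,(2-2j/m)_+\}$. The vector $\chi\psi$ is supported on the sites $j<m$, and there
\[
 \big((J_m-E_0)\chi\psi\big)_j=b_j(\chi_{j+1}-\chi_j)\psi_{j+1}+b_{j-1}(\chi_{j-1}-\chi_j)\psi_{j-1}.
\]
Hence $\|(J_m-E_0)\chi\psi\|\le r_m/m$, where $r_m=4B\big(\sum_{j\ge m/2-1}|\psi_j|^2\big)^{1/2}\to0$.

Choose $\delta_m\to0$ with $r_m/\delta_m\to0$, and let $\Pi$ be the spectral projection of $J_m$ onto $U_m=[E_0-\delta_m/m,E_0+\delta_m/m]$. Then $\|(1-\Pi)\chi\psi\|\le r_m/\delta_m$, so
\[
 |\psi_0|=|\langle0|\chi\psi\rangle|\le\mu_m(U_m)^{1/2}+o(1).
\]
The opposite inequality, $\limsup\mu_m(U_m)\le\mu(\{E_0\})$, follows from weak convergence.
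\end{proof}

\subsection{Proof of Theorem~\ref{thm:echo}}

Fix $\gamma\in(0,1)$. We split $\mu_m$ into three positive measures.

\emph{The point part.} Choose a finite set $F$ of atoms of $\mu$ with $\mpp(\R\setminus F)<\gamma$. Let $\mu_m^{(1)}$ be the restriction of $\mu_m$ to the intervals that Lemma~\ref{lem:atom} provides for the points of $F$. Since $t_m=O(m)$,
\begin{equation}\label{eq:part1}
 \int h\e^{-\ii t_mE}\dd\mu_m^{(1)}=\int_Fh\e^{-\ii t_mE}\dd\mu+o(1),\qquad
 \int h\,\dd\mu_m^{(1)}=\int_Fh\,\dd\mu+o(1).
\end{equation}

\emph{The absolutely continuous part.} There are positive constants $\varrho,c_1,c_2,\delta$ such that the sets
\[
 \Sigma_m=\Big\{x\in\Sigma\colon\dist(x,F)\ge\varrho,\ \ c_1\le\omega_m(x)\le c_2,\ \ \Big|\sin\frac T{2\omega_m(x)}\Big|\ge\delta\Big\}
\]
satisfy $\mac(\R\setminus\Sigma_m)<\gamma$ for large $m$. Indeed, $\varrho$ can be chosen because $F$ is finite. The first part of~\eqref{eq:tight} and Fatou's lemma give $c_1$. The second part and Markov's inequality give $c_2$. The function $\sin(T/(2\omega))$ has finitely many zeros in $[c_1,c_2]$, and applying Lemma~\ref{lem:rigid} at each of them gives $\delta$.

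Choose $L$ so large that $1/(Lc_1)$ and $1/(2Lc_1\delta)$ are both less than $\gamma/2$. Define
\[
 \nu_{m,x}=\frac m{2L}\,\mu_m\big|_{[x-L/m,\,x+L/m]},\qquad\text{so that}\qquad\int_\R\nu_{m,x}\,\dd x=\mu_m .
\]
Fix $x\in\Sigma$ and let $m\to\infty$ through values with $x\in\Sigma_m$. By~\eqref{eq:lattice}, the window contains a bounded number $N$ of consecutive nodes $\xi_j$, with $|N-2L\omega_m(x)|\le2$. Each has $\nu_{m,x}$-mass $(1+o(1))f(x)/(2L\omega_m(x))$, and
\[
 t_m(\xi_j-\xi_0)=jT/\omega_m(x)+o(1).
\]
A sum of consecutive terms $\e^{-\ii jT/\omega_m(x)}$ has modulus at most $1/\delta$. For all large such $m$, therefore,
\begin{equation}\label{eq:good}
 |\nu_{m,x}(\R)-f(x)|\le\gamma f(x),\qquad
 \Big|\int\e^{-\ii t_mE}\dd\nu_{m,x}(E)\Big|\le\gamma f(x).
\end{equation}

Let $\Sigma_m'$ be the set of $x\in\Sigma_m$ at which~\eqref{eq:good} holds. By dominated convergence, $\mac(\Sigma_m\setminus\Sigma_m')\to0$. Put $\mu_m^{(2)}=\int_{\Sigma_m'}\nu_{m,x}\,\dd x$. The function $h$ varies by $o(1)$ on each window, uniformly in $x$. Integrating~\eqref{eq:good} thus gives
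\begin{equation}\label{eq:part2}
 \Big|\int h\e^{-\ii t_mE}\dd\mu_m^{(2)}\Big|\le\gamma+o(1),\qquad
 \int h\,\dd\mu_m^{(2)}\ge\int h\,\dd\mac-2\gamma-o(1).
\end{equation}

\emph{The remainder.} Both $\mu_m^{(1)}$ and $\mu_m^{(2)}$ are dominated by $\mu_m$, and their supports are disjoint for large $m$. Hence $\mu_m^{(3)}=\mu_m-\mu_m^{(1)}-\mu_m^{(2)}$ is positive. Weak convergence, \eqref{eq:part1}, and~\eqref{eq:part2} give
\[
 \int h\,\dd\mu_m^{(3)}\le\int h\,\dd\msc+3\gamma+o(1).
\]

We now collect the contributions to $\Err_m(h,t_m)$. Those of $\mu|_F$ and $\mu_m^{(1)}$ cancel up to $o(1)$. That of $\mac$ tends to zero by the Riemann--Lebesgue lemma. Those of $\mpp|_{\R\setminus F}$ and $\mu_m^{(2)}$ are each at most $\gamma+o(1)$. Those of $\msc$ and $\mu_m^{(3)}$ are bounded by the corresponding integrals of $h$. Altogether,
\[
 |\Err_m(h,t_m)|\le2\int h\,\dd\msc+5\gamma+o(1).
\]
Since $\gamma$ was arbitrary, the theorem follows. \qed

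\section{Break times for H\"older weights}\label{app:holder}

From here on we also regard measures on $[-2,2]$ as measures in $\theta\in[0,\pi]$. We first record a standard bound on the quadrature weights.

\begin{lemma}\label{lem:mass}
Let $\mu=w\mfree$ for a weight $w$. Uniformly for $\theta_0$ in a compact subset of $(0,\pi)$ and $0\le\kappa\le1/4$,
\[
 \mu_m\big(\{|\theta-\theta_0|\le\kappa/m\}\big)\le\frac{2+o(1)}{m(1-2\kappa)^2}\,w(\theta_0)\sin^2\theta_0 .
\]
\end{lemma}

\begin{proof}
Let $k(\theta)=\sum_{j=1}^m\sin j\theta\,\sin j\theta_0$. Then $\frac2\pi\int_0^\pi k^2\,\dd\theta=k(\theta_0)=m/2+O(1)$, and $k$ is bounded on $[0,\pi]$ outside any fixed neighborhood of $\theta_0$. The function $P=k^2/\sin^2\theta$ is a nonnegative polynomial in $E$ of degree at most $2m-2$. Therefore
\[
 \int P\,\dd\mu_m=\int P\,\dd\mu=\frac m2\,\big(w(\theta_0)+o(1)\big).
\]
Since $|k'|\le m^2$, we have $k\ge m(1/2-\kappa)-O(1)$ on the given interval. The claim follows.
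\end{proof}

We now prove Theorem~\ref{thm:holder}. Put $N=m+1$ and $u_k=\pi k/N$. Constants may depend on $w$ and $s$.

\subsection{Location of the nodes}

Let $D$ be the outer function in the unit disk with $D(0)>0$ and $|D(\e^{\ii\theta})|^2=1/w(\theta)$. Its Taylor coefficients are real. Conjugation preserves $C^s$ for noninteger $s$ by Privalov's theorem~\cite{Zygmund}. Hence $D$, $1/D$, and the odd function $\psi(\theta)=\im\log D(\e^{\ii\theta})$ are of class $C^s$ on the circle. Define
\[
 Q(\theta)=\frac{\im\big(\e^{\ii N\theta}\,\overline{D(\e^{\ii\theta})}\big)}{\sin\theta}
 =|D|\,\frac{\sin(N\theta-\psi(\theta))}{\sin\theta}.
\]
For $1\le j\le m$,
\[
 \int Q\,\frac{\sin j\theta}{\sin\theta}\,\dd\mu
 =\frac1\pi\im\int_{-\pi}^\pi\frac{\e^{\ii N\theta}}{D(\e^{\ii\theta})}\sin j\theta\,\dd\theta=0,
\]
because $\e^{\ii N\theta}/D$ has no frequencies below $N$. Thus $Q$ is orthogonal in $L^2(\mu)$ to the polynomials of degree less than $m$.

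A de la Vall\'ee Poussin mean of $D$ gives a polynomial $D_m$ of degree at most $m$, with real coefficients, such that $\|D-D_m\|_\infty\le Cm^{-s}$. Replacing $D$ by $D_m$ in the first formula for $Q$ gives a polynomial $Q_m$ in $E$ of degree at most $m$, with $|Q-Q_m|\sin\theta\le Cm^{-s}$. Write $Q_m=c_mp_m+R$ with $\deg R<m$. Then $R$ is the orthogonal projection of $Q_m-Q$ onto the polynomials of degree less than $m$. Since $p_m$ vanishes at the nodes,
\[
 \int Q_m^2\,\dd\mu_m=\int R^2\,\dd\mu_m=\int R^2\,\dd\mu\le Cm^{-2s}.
\]
It follows that $\int\sin^2(N\theta-\psi)\,\dd\mu_m\le Cm^{-2s}$. For each node $\theta$, write $N\theta-\psi(\theta)=\pi k(\theta)+r(\theta)$ with $k(\theta)\in\Z$ and $|r(\theta)|\le\pi/2$. Then
\begin{equation}\label{eq:r}
 \int r^2\,\dd\mu_m\le Cm^{-2s}.
\end{equation}

If $s<1$, set $\Psi_m=\psi$. If $s>1$, set $\Psi_m=\psi\circ\Theta_m$, where $\Theta_m$ is the inverse of $\theta\mapsto\theta-\psi(\theta)/N$, which exists for large $m$. In both cases $\Psi_m$ is odd, periodic, and bounded in $C^s$ uniformly in $m$. The model nodes $\vartheta_k=u_k+\Psi_m(u_k)/N$ satisfy
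\begin{equation}\label{eq:model}
 |\theta-\vartheta_{k(\theta)}|\le C\big(|r(\theta)|+m^{-s}\big)/m .
\end{equation}
For $s>1$ this holds because $\theta=\Theta_m(u_k+r/N)$ and $\vartheta_k=\Theta_m(u_k)$. For $s<1$ it holds because $|\theta-u_k|\le C/m$ and $N(\theta-\vartheta_k)=\psi(\theta)-\psi(u_k)+r$.

\subsection{Reduction to an exponential sum}

Let $\lambda_k$ be the total mass of the nodes with $k(\theta)=k$. Put $W=w\sin^2\theta$, and let $\lambda_k^0=2W(u_k)/N$ for $1\le k\le m$ and $\lambda_k^0=0$ otherwise. We claim that $\sum_k|\lambda_k-\lambda_k^0|\to0$.

Both sequences sum to $1+o(1)$, so it is enough to bound $\sum_k(\lambda_k-\lambda_k^0)_+$. Discard the nodes with $|r|>m^{-s/2}$, whose mass is $o(1)$ by~\eqref{eq:r}. Discard also the nodes within a small fixed distance of $0$ or $\pi$, whose mass is as small as we wish by weak convergence. By~\eqref{eq:model}, the remaining nodes with label $k$ lie within $o(1/m)$ of $\vartheta_k$. Lemma~\ref{lem:mass} bounds their mass by $(1+o(1))\lambda_k^0$, uniformly in $k$. This proves the claim.

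Write $2\cos\vartheta_k=2\cos u_k+\Xi_m(u_k)/N$. The function
\[
 \Xi_m(u)=-2\Psi_m(u)\int_0^1\sin\big(u+v\Psi_m(u)/N\big)\,\dd v
\]
is even, periodic, and bounded in $C^s$ uniformly in $m$. Let $\langle\cdot\rangle$ denote the average over $k\in\Z/2N\Z$. The claim, \eqref{eq:r}, and~\eqref{eq:model} give, uniformly in $t\ge0$,
\begin{equation}\label{eq:sum}
 A_m(t)=2\big\langle W(u_k)\,\e^{-2\ii t\cos u_k-\ii t\,\Xi_m(u_k)/N}\big\rangle+O(tm^{-1-s})+o(1).
\end{equation}

\subsection{Cancellation}

Fix $\delta>0$ and consider any sequence of dimensions $m\to\infty$ and times $t=t_m\le\delta m^{1+s}$. Along a subsequence on which $t$ is bounded, $A(t)-A_m(t)\to0$ by weak convergence. So assume $t\to\infty$, in which case $A(t)\to0$. Let $\nu\ge0$ be the least integer for which $t/m^{\nu+1}$ has a bounded subsequence, and pass to that subsequence. Then
\[
 \nu\le\lceil s\rceil,\qquad t/m^\nu\to\infty,\qquad t=O(m^{\nu+1}).
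\]

For a periodic sequence with $|c_k|\le1$ and an integer $M\ge2$, van der Corput's inequality reads
\[
 |\langle c_k\rangle|^2\le\frac1M+\max_{1\le l<M}|\langle c_{k+l}\bar c_k\rangle| .
\]
Applying it $\nu$ times bounds the average in~\eqref{eq:sum} by
\begin{equation}\label{eq:vdc}
 C\Big(\nu M^{-2^{-\nu}}+\max_{1\le l_1,\dots,l_\nu<M}|Z_l|^{2^{-\nu}}\Big),\qquad
 Z_l=\big\langle W_l(u_k)\,\e^{-\ii\Lambda\cos(u_k+\beta)}\,\e^{-\ii(t/N)\Delta_l\Xi_m(u_k)}\big\rangle .
\end{equation}
Here $\Delta_l$ is the product of the difference operators with steps $\pi l_i/N$, the function $W_l$ is a product of $2^\nu$ translates of $W/\|W\|_\infty$, and $\beta$ is independent of $k$. The number
\[
 \Lambda=2t\prod_{i=1}^\nu2\sin\frac{\pi l_i}{2N}
\]
satisfies $\Lambda\to\infty$ and $\Lambda=O(m)$ for fixed $M$.

For any bounded equicontinuous family of functions $F_m$,
\begin{equation}\label{eq:osc}
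 \big\langle F_m(u_k)\,\e^{-\ii\Lambda\cos(u_k+\beta)}\big\rangle\to0 .
\end{equation}
To see this, remove short arcs around the two zeros of $\cos(u+\beta)$, and divide the rest of the circle into a fixed number of arcs on which $F_m$ is nearly constant. On each such arc, the second derivative of the phase with respect to $k$ is comparable in size to $\Lambda/m^2$. The second-derivative test~\cite[Theorem~2.2]{GK} bounds the unweighted sum over the arc by $O(\Lambda^{1/2}+m\Lambda^{-1/2})=o(m)$.

If $\nu<s$, then $(t/N)\Delta_l\Xi_m$ is an average of translates of $\Xi_m^{(\nu)}$, multiplied by a constant of size $O(t/m^{\nu+1})=O(1)$. It is therefore equicontinuous, and~\eqref{eq:osc} gives $Z_l\to0$. If $\nu=\lceil s\rceil$, then $|\Delta_l\Xi_m|\le C_Mm^{-s}$. The last factor in $Z_l$ then differs from one by at most $C_M\delta$, and~\eqref{eq:osc} gives $\limsup|Z_l|\le C_M\delta$.

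The sequence was arbitrary, so~\eqref{eq:sum} and~\eqref{eq:vdc} imply
\[
 \limsup_{m\to\infty}\ \max_{0\le t\le\delta m^{1+s}}|A(t)-A_m(t)|
 \le C\delta+C\max_{0\le\nu\le\lceil s\rceil}\Big(\nu M^{-2^{-\nu}}+(C_M\delta)^{2^{-\nu}}\Big).
\]
Choosing first $M$ large and then $\delta$ small makes the right-hand side less than $\epsilon$. This proves Theorem~\ref{thm:holder}. \qed

\section{Chains with early break times}

Both constructions proceed in stages, starting from $\mu^{(0)}=\mfree$. Stage $k$ modifies $\mu^{(k-1)}$ so as to create an error at a dimension $m_k$ and a time $t_k$. In both cases $\mu^{(k)}\to\mu^{(k-1)}$ weakly on $[-2,2]$ as $m_k\to\infty$. For fixed $m$ and $t$, the difference $A(t)-A_m(t)$ is weakly continuous on the probability measures on $[-2,2]$ with infinite support. By taking each $m_k$ large enough, we can therefore ensure that all later stages together change each earlier error by less than any prescribed amount. We always make such a choice.

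\subsection{Proof of Proposition~\ref{prop:revival}}\label{app:revival}

We take $\mu^{(k)}=w_k\mfree$, where $w_0=1$, $w_k=w_{k-1}+v_k$, and $\|v_k\|_\infty\le2^{-k}/10$. Let $\mathcal B=[\pi/6,5\pi/6]$. Its complement has $\mfree$-mass $1/3-\sqrt3/(2\pi)<0.06$.

Given $w_{k-1}$, take $m=m_k$ large and $t=t_k=m\,g(m)$. Let $\nu$ be the $m$-point Gauss rule of $\mu^{(k-1)}$. For large $m$ it gives mass less than $0.07$ to the complement of $\mathcal B$. Move each node in $\mathcal B$ to a nearest energy in $(2\pi/t)\Z$, keeping its weight, and call the result $\tilde\nu$. Then
\begin{equation}\label{eq:revival}
 \Big|\int\e^{-\ii tE}\,\dd\tilde\nu\Big|\ge0.86 .
\end{equation}
Each node moves by $O(1/t)=o(1/m)$ in $\theta$.

We next realize $\tilde\nu$ as a Gauss rule. Fix an even $\chi\in C_c^\infty(-4,4)$ equal to one on $[-3,3]$, and let $V(\theta)=\sum_j\chi(j/m)\e^{\ii j\theta}$. Define
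\[
 v_k(\theta)=\int\frac{V(\theta-\theta')+V(\theta+\theta')}{4\sin^2\theta'}\,\dd(\tilde\nu-\nu)(\theta').
\]
This is a real even trigonometric polynomial of degree at most $4m$. If $P$ is a polynomial in $E$ of degree at most $2m-1$, then $P\sin^2\theta$ is an even trigonometric polynomial of degree at most $3m$. It is reproduced by convolution with $V/(2\pi)$, which gives
\begin{equation}\label{eq:match}
 \int Pv_k\,\dd\mfree=\int P\,\dd(\tilde\nu-\nu).
\end{equation}

By Poisson summation, $m|V(\theta)|+|V'(\theta)|\le Cm^2(1+m\dist(\theta,2\pi\Z))^{-2}$. By Lemma~\ref{lem:mass}, for large $m$ the measure $\nu$ gives mass at most $C/m$ to each subinterval of $\mathcal B$ of length $1/m$. The mean value theorem and a sum over these subintervals yield
\[
 \|v_k\|_\infty\le Cm/t=C/g(m),
\]
with an absolute constant $C$. For large $m$ this is at most $2^{-k}/10$. By~\eqref{eq:match}, $w_k$ is a weight and $\tilde\nu$ is the $m$-point Gauss rule of $\mu^{(k)}$.

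By the Riemann--Lebesgue lemma we may also require $|\int\e^{-\ii t_kE}\dd\mu^{(k-1)}|\le0.1$. Let $w=1+\sum_kv_k$. For the measure $w\mfree$ we then have $|A(t_k)|\le0.2$. At stage $k$ the same bound holds, so by~\eqref{eq:revival} the error there is at least $0.66$. We let the later stages change it by at most $0.1$. Thus $t_\ast(m_k;1/2)\le m_k\,g(m_k)$ for every $k$.

If $g(m)=m^s$, require in addition that $m_{k+1}\ge2m_k$. For $4m_k\le n<4m_{k+1}$, the trigonometric polynomial $w_k$ has degree at most $n$, and $\|w-w_k\|_\infty\le Cm_{k+1}^{-s}\le C'n^{-s}$. For noninteger $s$, Bernstein's inverse approximation theorem~\cite{Zygmund} gives $w\in C^s$. \qed

\subsection{Proof of Proposition~\ref{prop:singular}}\label{app:singular}

Here the full chain has a revival that the truncation misses. Fix an even $\phi\in C_c^\infty(-r,r)$ with $0\le\phi\le1/2$ and $\phi=1/2$ on $[-r/2,r/2]$. Define
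\[
 \dd\mu^{(k)}=Z_k^{-1}\big(1+\phi(E)\cos t_kE\big)\,\dd\mu^{(k-1)},\qquad t_k=(1+r^2)m_k,
\]
where $Z_k$ normalizes the mass. Each $\mu^{(k)}$ is even and equals $\mfree$ times a smooth positive function. A superscript $(k)$ marks the quantities attached to it. In particular, $\alpha_j^{(k)}=0$, $b_j^{(k)}\le2$, and $b_j^{(k)}\to1$ as $j\to\infty$.

As $m_k\to\infty$, the measure $\mu^{(k)}$ tends weakly to $\mu^{(k-1)}$ by the Riemann--Lebesgue lemma. The distribution functions converge uniformly, because the limit is continuous. We require them to differ by at most $2^{-k}r/200$. Then $\mu^{(k)}$ converges to a continuous measure $\mu$, and every interval $I$ satisfies
\begin{equation}\label{eq:close}
 |\mu^{(k)}(I)-\mfree(I)|\le r/100,\qquad|\mu(I)-\mfree(I)|\le r/100 .
\end{equation}

\emph{The truncation does not see the new factor.} Write $m=m_k$ and $t=t_k$, and let $m\to\infty$ with $\mu^{(k-1)}$ fixed. On the support of $\phi$, and for $|j|\le2m$, the phase $j\theta\pm2t\cos\theta$ has derivative at least
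\[
 m\big((1+r^2)\sqrt{4-r^2}-2\big)>0
\]
in modulus. Its higher derivatives are $O(m)$. Repeated integration by parts gives, for every $n$ and every polynomial $P$ of degree at most $2m$,
\[
 \Big|\int P\,\phi\cos(tE)\,\dd\mu^{(k-1)}\Big|\le C_nm^{-n}\max_{[-2,2]}|P| .
\]
The orthonormal polynomials $p_j$ of $\mu^{(k-1)}$ with $j<m$ are $O(m^2)$ on $[-2,2]$, because this measure dominates a multiple of $\mfree$. Hence the $m\times m$ matrices with entries $\int p_ip_j\,\dd\mu^{(k)}$ and $\int Ep_ip_j\,\dd\mu^{(k)}$ differ from the identity and from $J_m^{(k-1)}$ by $O(m^{-n})$ for every $n$. Gram--Schmidt orthonormalization then gives
\begin{equation}\label{eq:blocks}
 \|J_m^{(k)}-J_m^{(k-1)}\|=O(m^{-n})\qquad\text{for every }n .
\end{equation}
By Duhamel's formula, $A_m^{(k)}(t)-A_m^{(k-1)}(t)\to0$. Theorem~\ref{thm:main} and the Riemann--Lebesgue lemma, applied to the absolutely continuous measure $\mu^{(k-1)}$, give $A_m^{(k-1)}(t)\to0$. Thus $A_m^{(k)}(t)\to0$.

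\emph{The full amplitude does.} By the Riemann--Lebesgue lemma and~\eqref{eq:close},
\[
 A^{(k)}(t)\to\frac12\int\phi\,\dd\mu^{(k-1)}\ge\frac14\Big(\frac{\sqrt{15}}{4\pi}\,r-\frac r{100}\Big)>\frac r{14}.
\]
We can therefore arrange that $|A(t_k)-A_{m_k}(t_k)|>r/20$ for the limit measure and every $k$. This gives $t_\ast(m_k;r/20)\le(1+r^2)m_k$.

\emph{The hoppings.} The number $b_j^2$ is the ratio of the minimal squared norms of monic polynomials of degrees $j+1$ and $j$. The factor $1+\phi\cos t_kE$ lies in $[1/2,3/2]$, so $b_j^{(k)}\ge b_j^{(k-1)}/\sqrt3$ for all $j$. Using~\eqref{eq:blocks} and $b_j^{(k-1)}\to1$, choose $m_k$ so large that
\[
 |b_j^{(k)}-b_j^{(k-1)}|\le\frac{2^{-k}}{100}\ \ (j\le m_k-2),\qquad
 b_j^{(k-1)}\ge0.99\ \ (j\ge m_k-1),\qquad
 \Big|\frac{\tau_{m_k}^{(k-1)}}{m_k}-1\Big|\le2^{-k}.
\]
By induction, $b_j^{(k)}\ge0.99/\sqrt3-\sum_{l=1}^k2^{-l}/100>1/2$ for all $j$ and $k$. The limit chain thus has $\alpha_j=0$ and $1/2\le b_j\le2$. It also satisfies $|b_j-b_j^{(k-1)}|\le2^{1-k}/100$ for $j\le m_k-2$, so $\tau_{m_k}/m_k\to1$. This proves the upper bound.

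For the lower bound, the density of $\mfree$ in $E$ is at most $1/\pi$. By~\eqref{eq:close},
\[
 2\Gamma(r/25)\le\frac{2r}{25\pi}+\frac r{50}<\frac r{20}.
\]
Hence $\ell_{r/20}\ge r/25$, and~\eqref{eq:lower} with $B=2$ completes the proof. \qed

\end{document}
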